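# A Short Proof of the Haurie–L'Ecuyer Bounds in Discrete Event Dynamic Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Haurie and L'Ecuyer bounded the error of approximate value iteration for decision processes with Borel state and action spaces and a state-dependent discount factor, under either a contraction or a local contraction assumption. This paper gives a short proof of their theorem under the same assumptions. Each bound comes from a one-stage inequality for an explicit test function. Neither a fixed point theorem nor the optimality equation is used.**

**The bounds obtained are at least as tight as the original ones. They also yield the convergence of the method when the approximation errors tend to zero.**

## I. Introduction

THE subject of this paper is the error made when the dynamic programming (DP) equation of a discrete event system is solved approximately. Decisions in such a system may follow one another arbitrarily closely, so the expected discount factor between two of them can approach 1. The DP operator then need not be a contraction, and the classical bounds of MacQueen [13] and Porteus [15] do not apply.

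Haurie and L'Ecuyer [8, Theorem 3.1] obtained bounds that cover this situation, provided that the model is "locally contracting" (Assumption 2.2 below). Their proof starts from the theory in [9] (see also [10]), which shows that a power of the DP operator is a contraction whose fixed point is the optimal cost. It continues with a fixed point estimate on an order interval, an induction that carries the error through several stages, and the construction of an invariant interval for the selected control law.

A second line of work concerns finite stochastic shortest path problems. Bertsekas [1] bounds the error by the residual multiplied by the expected number of stages, under an optimal policy on one side and a greedy policy on the other. Hansen [4], [5] and Hansen and Abdoulahi [6] estimate these numbers when the costs are positive, and [6] gives a test for termination of the greedy policy. This route rests on the optimality theory of the shortest path problem. Hansson and Wahlberg [7] count stages in a related way on general spaces, taking the optimality equation and the existence of minimizing selectors as hypotheses.

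The proof given here needs neither a contraction estimate nor a count of stages. Let $\alpha$ be the expected one-stage discount factor. Under local contraction, one DP step raises a certain constant function $L$ by at least $c\alpha$, where $c>0$. An approximate solution $Y$ violates the DP inequality by at most $r\alpha$, where $r$ is a residual. The two terms cancel in the functions

$$\frac{cY+rL}{c+r}\qquad\text{and, if } r<c,\qquad\frac{cY-rL}{c-r}.$$

These are a subsolution and a supersolution, respectively, and can be compared directly with the cost of a control law.

The ingredients have precedents. Comparison with sub- and supersolutions is standard; see [14, Lemma 2.2] for an abstract form. Absorbing an error into a positive stage cost is the idea of relaxed dynamic programming, due to Lincoln and Rantzer [11], and Liu [12] uses it in continuous time. The estimates for finite models in [4]–[6] are of the same type as Theorem 3.2 below, and are the closest earlier results. Mixing with a strict subsolution is familiar from the theory of concave monotone operators [3], [16, Section 8.2.3]. The contribution here is a derivation of the whole theorem of [8] from the definition of the optimal cost, with only standard measurability and selection results taken from elsewhere.

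Section II describes the model. Section III states the bounds and the convergence result, and Section IV returns to the maintenance example of [8]. The proofs are in the Appendix.

## II. The Decision Process and Its Two Versions

The model is that of [8]. The state space $X$ and the action space $A$ are Borel spaces. The admissible pairs form an analytic set $\Gamma\subset X\times A$ whose sections $A(x)$ are nonempty. Transitions follow a Borel stochastic kernel $Q(dx'|x,a)$. The cost $g:\Gamma\to\mathbf R$ is lower semianalytic, and the discounting function $\beta:X\to(0,1]$ is Borel.

A *control law* is a universally measurable map $\mu:X\to A$ with $\mu(x)\in A(x)$ for all $x$. Its cost and the optimal cost are

$$V_\mu(x)\triangleq\frac{1}{\beta(x)}\,E_{\mu,x}\sum_{k=0}^\infty\beta(x_k)\,g(x_k,\mu(x_k)),\qquad V^*(x)\triangleq\inf_\mu V_\mu(x). \tag{1}$$

The Lemma in the Appendix shows that $V_\mu$ is well defined under either assumption below. The expected one-stage discount factor is

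$$\alpha(x,a)\triangleq\frac1{\beta(x)}\int_X\beta(x')\,Q(dx'|x,a),$$

and we write $\alpha_\mu(x)\triangleq\alpha(x,\mu(x))$ and $g_\mu(x)\triangleq g(x,\mu(x))$.

*Assumption 2.1 (version $C$, contracting):* For some constants $\alpha_1<1$ and $g_0\le0\le g_1$, we have $\alpha\le\alpha_1$ and $g_0\le g\le g_1$ on $\Gamma$.

*Assumption 2.2 (version $LC$, locally contracting):* For some constants $K_1,K_2$ with $K_1+K_2>0$, we have $g\ge K_1+K_2\alpha$ on $\Gamma$. For each $(x,a)\in\Gamma$, we have $\beta(x')\le\beta(x)$ for $Q(\cdot|x,a)$-almost all $x'$. Finally, some control law $\tilde\mu$ satisfies $\alpha_{\tilde\mu}\le\delta_1<1$ and $g_{\tilde\mu}\le g_1$, for constants $\delta_1$ and $g_1\ge0$.

One of these assumptions is in force throughout. We attach four constants to each version.

| Version | $L$ | $U$ | $c$ | $N$ |
|---|---|---|---|---|
| $C$ | $g_0/(1-\alpha_1)$ | $g_1/(1-\alpha_1)$ | $0$ | $\alpha_1/(1-\alpha_1)$ |
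| $LC$ | $K_1+\min(0,K_2)$ | $g_1/(1-\delta_1)$ | $K_1+K_2$ | $(U-L)/c$ |

In both versions,

$$0<\alpha\le1\qquad\text{and}\qquad g\ge(1-\alpha)L+c\alpha\qquad\text{on }\Gamma. \tag{2}$$

Indeed, in version $C$ we have $L\le0$, so $g\ge(1-\alpha_1)L\ge(1-\alpha)L$. In version $LC$ we have $g\ge(1-\alpha)K_1+c\alpha$ and $K_1\ge L$.

Let $\|\cdot\|$ be the supremum norm and $f^+\triangleq\max(0,f)$. Let $\mathfrak B_1$ be the set of bounded lower semianalytic functions on $X$, and let $\mathfrak B_2\triangleq\{V\in\mathfrak B_1:L\le V\le U\}$. For bounded universally measurable $V$, define

$$H(V)(x,a)\triangleq g(x,a)+\frac1{\beta(x)}\int_X\beta(x')V(x')\,Q(dx'|x,a),$$

$$T_\mu(V)(x)\triangleq H(V)(x,\mu(x)),\qquad T(V)(x)\triangleq\inf_{a\in A(x)}H(V)(x,a).$$

The maps $H$ and $T_\mu$ are monotone and affine in $V$. For any constant $s$, the definitions and (2) give

$$T_\mu(V+s)=T_\mu(V)+s\alpha_\mu,\qquad T_\mu(L)\ge L+c\alpha_\mu. \tag{3}$$

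*Remark 2.1:* We use the following facts from Bertsekas and Shreve [2, Chapter 7].

a) Lower semianalytic functions are universally measurable. Universal measurability is preserved by composition and by integration against a universally measurable kernel, and such a kernel defines the law of the process in (1) (Propositions 7.44–7.46).

b) If $V\in\mathfrak B_1$, then $H(V)$ is lower semianalytic on $\Gamma$ (Lemma 7.30 and Proposition 7.48).

c) If $f:\Gamma\to\mathbf R$ is lower semianalytic and bounded below, and $\eta>0$, then some control law satisfies $f(x,\mu(x))\le\inf_{a\in A(x)}f(x,a)+\eta$ for all $x$ (Proposition 7.50).

## III. Bounds for Approximate Solutions of the DP Equation

One step of approximate value iteration replaces a function $V$ by an approximation $V_1$ of $T(V)$. The main theorem of [8] bounds the error after such a step.

*Theorem 3.1 (Haurie and L'Ecuyer):* In version $C$, take $\alpha_1$ from Assumption 2.1 and $n_0=1$. In version $LC$, take any $\alpha_1\in(0,1)$ and let $n_0$ be the least integer exceeding $N/\alpha_1$. Suppose that $V,V_1\in\mathfrak B_2$ and $\delta^-,\delta^+\ge0$ satisfy

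$$-\delta^-\le T(V)-V_1\le\delta^+.$$

Put

$$\epsilon^-\triangleq n_0\delta^-+(n_0-1)\|(V-V_1)^+\|,\qquad \Delta^-\triangleq\epsilon^-+\frac{\alpha_1}{1-\alpha_1}\|(V-V_1+\epsilon^-)^+\|,$$

$$\epsilon^+\triangleq n_0\delta^++(n_0-1)\|(V_1-V)^+\|,\qquad \Delta^+\triangleq\epsilon^++\frac{\alpha_1}{1-\alpha_1}\|(V_1+\epsilon^+-V)^+\|.$$

a) The optimal cost satisfies

$$V_1-\Delta^-\le V^*\le V_1+\Delta^+. \tag{4}$$

b) To each $\epsilon_0>\delta^+$ there corresponds a control law $\mu$ with

$$T_\mu(V)\le T(V)+\epsilon_0-\delta^+\le V_1+\epsilon_0. \tag{5}$$

Moreover, let $\mu$ be any control law and $\epsilon_0\ge0$ any number with $T_\mu(V)\le V_1+\epsilon_0$. Suppose that, for some $\bar\alpha\in[0,1)$,

$$T_\mu(V_3)-T_\mu(V_2)\le\bar\alpha\|V_3-V_2\|\quad\text{whenever }V_2\le V_3\text{ in }\mathfrak B_1. \tag{6}$$

Then

$$0\le V_\mu-V^*\le\Delta^-+\epsilon_0+\frac{\bar\alpha}{1-\bar\alpha}\|(V_1+\epsilon_0-V)^+\|. \tag{7}$$

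We deduce this theorem from the next one, in which $n_0$ does not appear.

*Theorem 3.2:* Let $V,Y\in\mathfrak B_1$, in either version of the model.

a) If $Y\le T(V)$, then $V^*\ge Y-N\|(V-Y)^+\|$.

For the remaining parts, suppose instead that $T_\mu(V)\le Y$ for a control law $\mu$, and put $r\triangleq\|(Y-V)^+\|$.

b) If $\alpha_\mu\le\bar\alpha$ for a constant $\bar\alpha<1$, then $V_\mu\le Y+\dfrac{\bar\alpha}{1-\bar\alpha}\,r$.

c) In version $LC$, if $r<c$, then $V_\mu\le Y+\dfrac{r}{c-r}(Y-L)$.

d) If $Y\ge L$, then $V^*\le Y+Nr$.

*Corollary 3.1:* Under the hypotheses of Theorem 3.1, put $r^-\triangleq\|(V-V_1+\delta^-)^+\|$ and $r^+\triangleq\|(V_1+\delta^+-V)^+\|$. Then

$$V_1-\delta^--Nr^-\le V^*\le V_1+\delta^++Nr^+, \tag{8}$$

and $\delta^\pm+Nr^\pm\le\Delta^\pm$.

The last result concerns repeated steps. It contains [8, Theorem 3.3], and is not needed for the proof of Theorem 3.1.

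*Theorem 3.3:* Let $V_0,V_1,\ldots$ belong to $\mathfrak B_2$ and satisfy $-\delta_n^-\le T(V_{n-1})-V_n\le\delta_n^+$, where $0\le\delta_n^\pm\to0$.

a) In both versions, $\|V_n-V^*\|\to0$.

b) Let the control laws $\mu_n$ satisfy $T_{\mu_n}(V_{n-1})\le V_n+\eta_n$, where $0\le\eta_n\to0$. In version $C$, (6) holds with $\bar\alpha=\alpha_1$, and the right side of (7), evaluated at $(V,V_1,\delta^-,\epsilon_0)=(V_{n-1},V_n,\delta_n^-,\eta_n)$, tends to 0. In version $LC$, the number $s_n\triangleq\|(V_n+\eta_n-V_{n-1})^+\|$ is less than $c$ for all large $n$, and then

$$0\le V_{\mu_n}-V^*\le\delta_n^-+N\|(V_{n-1}-V_n+\delta_n^-)^+\|+\eta_n+\frac{s_n}{c-s_n}(U+\eta_n-L), \tag{9}$$

where the right side tends to 0.

*Remarks 3.1:* a) In version $C$, the bounds (4) and (8) coincide. In version $LC$, (8) removes the need to choose $\alpha_1$.

b) Under the hypotheses of Theorem 3.3 b), for any $\epsilon>0$, an $\epsilon$-optimal control law is recognized after finitely many iterations. This is proved in [8] for version $C$, using the test (7). The test (9) extends it to version $LC$ and does not require (6).

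## IV. Example: The Multicomponent Replacement Model

The three-component replacement problem of [8, Section V] is of version $LC$, with $L=c=2$ and the reported value $U=15.88$. Thus $N=6.94$. The figures reported for the last iteration are

$$\delta^-=0.00073,\qquad\delta^+=0,\qquad\|(V-V_1)^+\|=0,\qquad\|(V_1-V)^+\|=0.00008.$$

From (4), with $\alpha_1=0.5$ and $n_0=14$, Haurie and L'Ecuyer obtain $-0.021\le V^*-V_1\le0.002$. The same figures inserted in (8) give

$$-0.0058\le V^*-V_1\le0.00056.$$

The values of $\delta^\pm$ were estimated on a grid in [8], so both intervals are conditional on those estimates.

## Appendix
## Proofs of the Theorems of Section III

We begin with the usual comparison principle. Its proof is included because $g$ may be unbounded and $\alpha_\mu$ may equal 1.

*Lemma:* For each control law $\mu$, the cost $V_\mu$ is well defined, with values in $(-\infty,\infty]$. For $W\in\mathfrak B_1$,

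$$T_\mu(W)\le W\ \Rightarrow\ V_\mu\le W,\qquad\qquad T_\mu(W)\ge W\ \Rightarrow\ V_\mu\ge W.$$

*Proof:* Write $T_\mu(f)=g_\mu+Pf$, where the positive linear operator $P$ acts on all universally measurable $f$ that are bounded below. Then $P^kf(x)=E_{\mu,x}[\beta(x_k)f(x_k)]/\beta(x)$. Fix $x$ and put $p_k\triangleq P^k1(x)$. Since $P1=\alpha_\mu\le1$, we have $1=p_0\ge p_1\ge\cdots\ge0$.

By (2), the negative part of $g_\mu$ is at most $|L|(1-\alpha_\mu)$. Its total contribution to (1) is therefore at most $|L|\sum_k(p_k-p_{k+1})\le|L|$. Hence $V_\mu(x)$ is well defined, and monotone convergence and (2) give

$$V_\mu(x)=\sum_{k\ge0}P^kg_\mu(x)\ \ge\ -|L|+c\sum_{k\ge0}p_{k+1}, \tag{A.1}$$

the last term being zero in version $C$. Now

$$T_\mu^n(W)(x)=\sum_{k<n}P^kg_\mu(x)+P^nW(x),\qquad|P^nW(x)|\le p_n\|W\|.$$

If $p_n\to0$, as is always the case in version $C$, then $T_\mu^n(W)(x)\to V_\mu(x)$. Otherwise $c>0$ and $\sum p_k=\infty$, so $V_\mu(x)=\infty$ by (A.1), and again $T_\mu^n(W)(x)\to V_\mu(x)$. Both implications follow by iterating the monotone operator $T_\mu$. ■

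*Proof of Theorem 3.2:* In version $LC$ we have $T_{\tilde\mu}(U)\le g_1+\delta_1U=U$, and $T_\mu(L)\ge L$ for all $\mu$. The Lemma gives $L\le V^*\le U$, and in particular $N\ge0$.

a) Put $r\triangleq\|(V-Y)^+\|$. For every control law $\mu$, (3) gives

$$T_\mu(Y)\ge T_\mu(V-r)\ge Y-r\alpha_\mu.$$

In version $C$, take $W\triangleq Y-Nr$. Since $(1+N)\alpha_1=N$, we have $T_\mu(W)\ge Y-(1+N)r\alpha_\mu\ge W$. The Lemma gives $V^*\ge W$.

In version $LC$, take $W\triangleq(cY+rL)/(c+r)$. Since $T_\mu$ is affine,

$$(c+r)\,[T_\mu(W)-W]=c\,[T_\mu(Y)-Y]+r\,[T_\mu(L)-L]\ge-cr\alpha_\mu+rc\alpha_\mu=0.$$

The Lemma gives $V^*\ge W$, that is, $c(Y-V^*)\le r(V^*-L)$. The right side is at most $r(U-L)=cNr$.

For b)–d), we have $r=\|(Y-V)^+\|$ and

$$T_\mu(Y)\le T_\mu(V+r)\le Y+r\alpha_\mu.$$

b) Take $W\triangleq Y+r\bar\alpha/(1-\bar\alpha)$. Then $T_\mu(W)\le Y+r\alpha_\mu/(1-\bar\alpha)\le W$, so $V_\mu\le W$.

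c) Take $W\triangleq(cY-rL)/(c-r)$, which is the claimed bound. Then

$$(c-r)\,[T_\mu(W)-W]=c\,[T_\mu(Y)-Y]-r\,[T_\mu(L)-L]\le cr\alpha_\mu-rc\alpha_\mu=0,$$

so $V_\mu\le W$.

d) In version $C$, apply b) with $\bar\alpha=\alpha_1$. In version $LC$ with $r<c$, part c) gives $(c-r)V^*\le cY-rL$, and hence $c(V^*-Y)\le r(V^*-L)\le cNr$. If $r\ge c$, then $V^*-Y\le U-L=Nc\le Nr$. ■

*Proof of Corollary 3.1 and Theorem 3.1:* For $\epsilon_0>\delta^+$, Remark 2.1 b) and c), with $f=H(V)$ and $\eta=\epsilon_0-\delta^+$, provide a control law satisfying (5). Apply Theorem 3.2 d) with $Y=V_1+\epsilon_0$ and let $\epsilon_0\downarrow\delta^+$. This gives the upper bound in (8). The lower bound is Theorem 3.2 a) with $Y=V_1-\delta^-$.

Next,

$$N\le n_0-1+\frac{\alpha_1}{1-\alpha_1}.$$

This is an equality in version $C$, and in version $LC$ it follows from $N<\alpha_1n_0\le n_0-1+\alpha_1$. Since $r^+\le\delta^++\|(V_1-V)^+\|$, we have $\delta^++(n_0-1)r^+\le\epsilon^+$. Since $\delta^+\le\epsilon^+$, we have $r^+\le\|(V_1+\epsilon^+-V)^+\|$. Therefore

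$$\delta^++Nr^+\le\delta^++(n_0-1)r^++\frac{\alpha_1}{1-\alpha_1}r^+\le\Delta^+.$$

Exchanging $V$ with $V_1$ and $\delta^+$ with $\delta^-$ in this calculation gives $\delta^-+Nr^-\le\Delta^-$. This proves the corollary and (4).

Finally, (6) with $V_3\equiv1$ and $V_2\equiv0$ says that $\alpha_\mu\le\bar\alpha$. Theorem 3.2 b) with $Y=V_1+\epsilon_0$, combined with $V_1\le V^*+\Delta^-$, gives the upper bound in (7). The lower bound holds by the definition of $V^*$. ■

*Proof of Theorem 3.3:* It suffices to show that $\|V_n-V_{n-1}\|\to0$. Part a) then follows from (8), and part b) in version $C$ from (7). In version $LC$ we get $s_n\to0$, and (9) follows from the lower bound in (8) and Theorem 3.2 c) with $Y=V_n+\eta_n$.

Put $e_n\triangleq\|T(V_{n-1})-V_n\|+\|T(V_n)-V_{n+1}\|$, so that $e_n\to0$. In version $C$,

$$\|V_{n+1}-V_n\|\le\alpha_1\|V_n-V_{n-1}\|+e_n.$$

The differences are bounded, so their upper limit is 0.

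In version $LC$, put $q\triangleq N/(N+1)<1$. Every $W\in\mathfrak B_2$ satisfies $W-L\le q(W-L+c)$. For $V,W\in\mathfrak B_2$, let $d(V,W)$ be the least $\theta\ge0$ such that

$$W-V\le\theta(W-L+c).$$

Then $d(V,W)\le q$. With $\theta=d(V,W)$, the inequality reads $V\ge(1-\theta)W+\theta(L-c)$. By (2), $H(L-c)\ge L$. Applying $H$ and taking the infimum over actions therefore gives

$$T(V)\ge(1-\theta)T(W)+\theta L.$$

If $V',W'\in\mathfrak B_2$ and $\|V'-T(V)\|+\|W'-T(W)\|\le e$, it follows that

$$W'-V'\le\theta(W'-L)+e\le(q\theta+e/c)(W'-L+c).$$

Thus $d(V',W')\le q\,d(V,W)+e/c$. The bounded sequence

$$\theta_n\triangleq\max\{d(V_{n-1},V_n),\,d(V_n,V_{n-1})\}$$

consequently satisfies $\theta_{n+1}\le q\theta_n+e_n/c$, and so tends to 0. Since $\|V_n-V_{n-1}\|\le(U-L+c)\theta_n$, the proof is complete. ■

## References

[1] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. I, 3rd ed. Belmont, MA: Athena Scientific, 2005. The bound is restated in [4, Theorem 1].

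[2] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*. New York: Academic, 1978.

[3] Y. Du, "Fixed points of increasing operators in ordered Banach spaces and applications," *Applicable Anal.*, vol. 38, pp. 1–20, 1990.

[4] E. A. Hansen, "Suboptimality bounds for stochastic shortest path problems," in *Proc. Conf. Uncertainty in Artificial Intelligence*, 2011; arXiv:1202.3729.

[5] ——, "Error bounds for stochastic shortest path problems," *Math. Methods Oper. Res.*, vol. 86, pp. 1–27, 2017.

[6] E. A. Hansen and I. Abdoulahi, "Efficient bounds in heuristic search algorithms for stochastic shortest path problems," in *Proc. AAAI Conf. Artificial Intelligence*, vol. 29, 2015.

[7] A. Hansson and B. Wahlberg, "Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems," arXiv:2605.22965, 2026.

[8] A. Haurie and P. L'Ecuyer, "Approximation and bounds in discrete event dynamic programming," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 227–235, 1986.

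[9] P. L'Ecuyer and A. Haurie, "Discrete event dynamic programming in Borel spaces with state dependent discounting," Dep. Inform., Univ. Laval, Québec, Rep. DIUL-RR-8309, 1983.

[10] ——, "Discrete event dynamic programming with simultaneous events," *Math. Oper. Res.*, vol. 13, no. 1, pp. 152–163, 1988.

[11] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Automat. Contr.*, vol. 51, pp. 1249–1260, 2006.

[12] J. Liu, "Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton–Jacobi–Bellman equations," arXiv:2603.19545, 2026.

[13] J. MacQueen, "A modified dynamic programming method for Markovian decision problems," *J. Math. Anal. Appl.*, vol. 14, pp. 38–43, 1966.

[14] C. Peng, J. Stachurski, and J. Yang, "Dynamic programming without contractivity," arXiv:2606.12777, 2026.

[15] E. Porteus, "Some bounds for discounted sequential decision processes," *Management Sci.*, vol. 18, pp. 7–11, 1971.

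[16] T. J. Sargent and J. Stachurski, *Dynamic Programming: Finite States*, arXiv:2401.10473, 2024.
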